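\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\I}{\mathrm{i}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DCT}{\mathsf{DCT}}

\begin{document}

\title{A short derivation of the fast cosine transform for FCC lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Volume data can be sampled more economically on non-cartesian lattices
than on the cubic one. For the face-centered cubic (FCC) lattice,
Seifert, Hüper and Uhl defined a cosine transform of size
$n\times n\times n$ and gave a recursive $O(n^3\log n)$ algorithm, whose
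cost rests on the sparsity of a basis change. We give short, elementary
proofs of these results. For every size and every real skew parameter,
the transform is an ordinary three-dimensional Fourier transform times
a matrix with at most $24$ nonzero entries per column, which already
proves the cost bound. A leading term argument then gives their
radix-$2\times2\times2$ factorization and shows, without case
distinctions, that its basis change has at most $192$ nonzero entries
per column.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The number of samples needed to represent a three-dimensional signal
depends on the sampling lattice \cite{PM62}. Face-centered and
body-centered cubic lattices need fewer samples than the cartesian
lattice for isotropically band-limited signals. This makes them
attractive for volumetric imaging, provided that the usual spectral
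tools remain available at the usual cost.

Algebraic signal processing \cite{PM08} constructs such tools from
polynomial algebras. Püschel and Rötteler \cite{PR08} obtained in this
way a fast cosine transform for the hexagonal lattice. Seifert, Hüper
and Uhl \cite{SHU} carried the method over to the FCC lattice, using
Chebyshev polynomials in three variables \cite{HW88}. Their main result
is a factorization of the transform of size $n=2m$ through eight
transforms of size $m$, with total cost $O(n^3\log n)$ when $n$ is a
power of two. The derivation draws on Gröbner bases, the decomposition
property of the polynomials, the determination of their common zeros,
and a stepwise application of the Chinese remainder theorem. The cost
bound also requires a basis change $B_n$ to have $O(n^3)$ nonzero
entries. This is asserted in \cite{SHU}, where the description of $B_n$
is postponed. Seifert \cite{S19} later developed a general scheme for
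weight lattices, with fast algorithms for the types $A_2$ and $C_2$. The
general cost estimate \cite[Prop.~3]{S19} takes the linear cost of the
basis change as a hypothesis. The dissertation \cite{S20} continues this
work. We have not seen its full text and claim no priority for the
sparsity statement itself.

Here we obtain both the cost bound and the factorization by reducing
frequencies modulo an integer. A Chebyshev polynomial has at most $24$
frequencies. Reducing them modulo $n$ turns the transform into a single
FFT (Theorem~\ref{thm:fft}). Reducing them modulo $m$ shows that $B_n$
is sparse (Theorem~\ref{thm:ct}), and no entry of $B_n$ has to be
computed. The four tools listed above are replaced by the invertibility
of triangular matrices.

The ingredients are classical. Computing a cosine transform by an FFT of
the same size is known from Makhoul \cite{Ma80}. Munthe-Kaas, Nome and
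Ryland \cite{RMK11,MNR12} compute multivariate Chebyshev expansions by
FFTs on symmetric lattices, and Theorem~\ref{thm:fft} adapts their idea
to the shifted nodes of \cite{SHU}. The leading term argument is the
standard one for exponential invariants \cite[Ch.~VI, \S3]{Bou}. The
splitting of an index into digits is familiar from Steinberg's tensor
product theorem \cite{St63}, and the product basis and the form of the
factorization come from \cite{PR08,SHU}. What we add is to run the
leading term argument inside one orbit of residue classes, so that it
yields sparsity as well.

Section~\ref{sec:asp} fixes the cost model, and
section~\ref{sec:cheb} introduces the polynomials. The two theorems are
proved in section~\ref{sec:fft}. In section~\ref{sec:inv}, which is not
needed for either of them, we determine when the transform is invertible
and comment on other lattices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
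\section{Polynomial transforms and their cost}
\label{sec:asp}

In algebraic signal processing, a signal is the coefficient vector of a
polynomial modulo an ideal, and its transform lists the values of that
polynomial at the zeros of the ideal. The \emph{cost} of a matrix is the
number of complex additions, subtractions and multiplications by
precomputed constants needed to apply it to a vector. A matrix with $N$
nonzero entries costs at most $2N$, and permutations are free.

Write $\NN=\{0,1,2,\dots\}$, $Q_n=\{0,\dots,n-1\}^3$, and
\[
  (k,\theta):=\exp(2\pi\I\,k^\top\theta),
  \qquad k\in\ZZ^3,\ \theta\in\RR^3 .
\]
The three-dimensional discrete Fourier transform
\[
  F_n:=\big((p,j/n)\big)_{j,p\in Q_n}
\]
amounts to $3n^2$ one-dimensional transforms of length $n$. For even
$n$, the outputs $j$ and $j+n/2$ of such a transform are
$E_j\pm\E^{2\pi\I j/n}O_j$, where $E$ and $O$ are the transforms of the
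even and the odd inputs. Hence $F_n$ costs at most
$\frac92n^3\log_2n$ if $n$ is a power of two. For other $n$ we use that
the discrete Fourier transform of any length $n$ costs $O(n\log n)$
\cite{Bl70}, so that $F_n$ costs $O(n^3\log n)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Permutations and Chebyshev polynomials in three variables}
\label{sec:cheb}

Consider the vectors
\begin{align*}
  \varepsilon_1&=(1,0,0), & \varepsilon_2&=(-1,1,0),\\
  \varepsilon_3&=(0,-1,1), & \varepsilon_4&=(0,0,-1).
\end{align*}
Every $k\in\ZZ^3$ can be written as
$k=\sum_\nu\lambda_\nu\varepsilon_\nu$ with integers $\lambda_\nu$.
Since $k_\nu=\lambda_\nu-\lambda_{\nu+1}$, these are unique up to a
common additive constant. So the group $W=S_4$ acts linearly on $\ZZ^3$
by permuting the $\varepsilon_\nu$.

\begin{definition}
\label{def:cheb}
For $k\in\ZZ^3$ and $\theta\in\RR^3$ let
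\[
  T_k(\theta):=\frac1{24}\sum_{w\in W}(wk,\theta).
\]
With the standard basis $e_1,e_2,e_3$ of $\ZZ^3$, put $x:=T_{e_1}$,
$y:=T_{e_2}$ and $z:=T_{e_3}$.
\end{definition}

This is the power form of the Chebyshev polynomials in \cite{SHU}.
Directly from the definition,
\begin{equation}
\label{eq:scale}
  T_{mk}(\theta)=T_k(m\theta),\qquad T_k(\theta+j)=T_k(\theta)
\end{equation}
for $m\in\ZZ$ and $j\in\ZZ^3$.

Let $R$ be the algebra of finite sums
$f(\theta)=\sum_k\gamma_k\,(k,\theta)$ with complex coefficients
satisfying $\gamma_{wk}=\gamma_k$ for all $w\in W$. The $k$ with
$\gamma_k\neq0$ are the \emph{frequencies} of $f$. We compare them by
their \emph{height}
\[
  h(k):=3k_1+4k_2+3k_3=3\lambda_1+\lambda_2-\lambda_3-3\lambda_4 .
\]
A frequency of $f$ is \emph{leading} if it is strictly higher than all
the others. As $h$ is linear, leading frequencies add when functions are
multiplied.

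Each $W$-orbit has exactly one point in $\NN^3$, obtained by sorting the
$\lambda_\nu$ in decreasing order. It is the unique highest point of the
orbit, because if $k_\nu<0$, then exchanging $\lambda_\nu$ and
$\lambda_{\nu+1}$ raises the height by $2|k_\nu|$. Thus $T_k$ has
leading frequency $k$ for every $k\in\NN^3$.

\begin{lemma}
\label{lem:lead}
Let $S\subseteq\ZZ^3$ be a union of $W$-orbits, and let $R_S$ be the
space of those $f\in R$ whose frequencies lie in $S$. For each
$k\in S\cap\NN^3$ let $f_k\in R_S$ have leading frequency $k$. Then the
$f_k$ form a basis of $R_S$.
\end{lemma}

\begin{IEEEproof}
The $T_k$ with $k\in S\cap\NN^3$ form a basis of $R_S$, as there is one
for each orbit in $S$. In this basis $f_k$ is a nonzero multiple of
$T_k$ plus a combination of $T_\ell$ with $h(\ell)<h(k)$. Only finitely
many points of $\NN^3$ lie below a given height, so this triangular
system is invertible.
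\end{IEEEproof}

\begin{remark}
\label{rem:poly}
The choice $S=\ZZ^3$, $f_k=x^{k_1}y^{k_2}z^{k_3}$ shows that $R$ is the
polynomial ring $\CC[x,y,z]$. In particular every $T_k$ is a polynomial
in $x,y,z$. By \eqref{eq:scale}, the composite
$T_c(T_{me_1},T_{me_2},T_{me_3})$ appearing in \cite{SHU} is our
$T_{mc}$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Fast algorithms for the FCC cosine transform}
\label{sec:fft}

\subsection{The transform as a single FFT}

\begin{definition}
\label{def:dct}
Let $n\ge1$ and $\alpha=(r,s,t)\in\RR^3$. The \emph{nodes} are
$\theta_j:=(\alpha+j)/n$ for $j\in Q_n$, and the \emph{skew FCC cosine
transform} is
\[
  \DCT_n(\alpha):=\big(T_k(\theta_j)\big)_{j,k\in Q_n}.
\]
The \emph{FCC cosine transform} is the case
$\alpha=(\frac18,0,\frac38)$.
\end{definition}

This is the matrix $\DCT_{n\times n\times n}(r,s,t)$ of
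\cite[eq.~(20)]{SHU}, with the nodes taken as row indices, as the
factorization \cite[eq.~(26)]{SHU} requires. By
Definition~\ref{def:cheb} its entries are
\begin{equation}
\label{eq:entry}
  T_k(\theta_j)=\frac1{24}\sum_{w\in W}(wk,j/n)\,(wk,\alpha/n).
\end{equation}

\begin{theorem}
\label{thm:fft}
For all $n\ge1$ and $\alpha\in\RR^3$,
\begin{equation}
\label{eq:fft}
  \DCT_n(\alpha)=F_n\,A_n(\alpha),
\end{equation}
where $A_n(\alpha)$ has at most $24$ nonzero entries per column. Hence
$\DCT_n(\alpha)$ costs $O(n^3\log n)$, uniformly in $\alpha$. If $n$ is
a power of two, it costs at most $\frac92n^3\log_2n+48n^3$.
\end{theorem}

\begin{IEEEproof}
The factor $(wk,j/n)$ in \eqref{eq:entry} depends only on the residue
$p\in Q_n$ of $wk$ modulo $n$. Collecting terms with equal residue gives
\eqref{eq:fft} with
\begin{equation}
\label{eq:A}
  A_n(\alpha)_{p,k}:=\frac1{24}
  \sum_{w:\ wk\equiv p\ (\mathrm{mod}\ n)}(wk,\alpha/n).
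\end{equation}
Each of the $24$ elements $w$ contributes to one entry of column $k$.
So $A_n(\alpha)$ costs at most $48n^3$, and we add the cost of $F_n$.
\end{IEEEproof}

The same bounds hold for the transposed matrix $A_n(\alpha)^\top F_n$.

\subsection{The Cooley-Tukey-type factorization}

We turn to the recursive algorithm of \cite{SHU}, allowing any radix
$q$. The signal space is $M:=R/I$, where
\[
  I:=\langle g_1,g_2,g_3\rangle,\qquad
  g_\nu:=T_{ne_\nu}-T_{e_\nu}(\alpha).
\]
The three constants $T_{e_\nu}(\alpha)$ are called $\sigma,\tau,\rho$ in
\cite{SHU}. By \eqref{eq:scale} the $g_\nu$, and hence all elements of
$I$, vanish at every node.

\begin{lemma}
\label{lem:sparse}
Let $n=qm$ with positive integers $q,m$, and let $\alpha\in\RR^3$. Then
\[
  b_n:=(T_k)_{k\in Q_n},\qquad
  \widetilde b_n:=(T_aT_{mc})_{(c,a)\in Q_q\times Q_m}
\]
are bases of $M$. Each element of $b_n$ is a linear combination of at
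most $24q^3$ elements of $\widetilde b_n$.
\end{lemma}

\begin{IEEEproof}
Write each $\ell\in\NN^3$ uniquely as $\ell=a+mc+nd$ with $a\in Q_m$,
$c\in Q_q$, $d\in\NN^3$, and put
\[
  f_\ell:=T_a\,T_{mc}\,g_1^{d_1}g_2^{d_2}g_3^{d_3}.
\]
Its leading frequency is $\ell$, so the $f_\ell$ form a basis of $R$ by
Lemma~\ref{lem:lead}. The ideal $I$ is therefore spanned by the products
$g_\nu f_\ell=f_{\ell+ne_\nu}$, that is, by the basis elements with
index outside $Q_n$. The remaining ones make up $\widetilde b_n$, which
is thus a basis of $M$. The splitting $n=1\cdot n$ gives the same for
$b_n$.

Now fix $k\in Q_n$ and let $S:=Wk+m\ZZ^3$, a union of $W$-orbits. If
$\ell=a+mc+nd$ lies in $S$, so does $a$. The frequencies of $T_a$ lie in
$Wa$ and those of the other factors of $f_\ell$ lie in $m\ZZ^3$, so
$f_\ell\in R_S$. By Lemma~\ref{lem:lead}, $T_k\in R_S$ is a combination
of the $f_\ell$ with $\ell\in S\cap\NN^3$. Modulo $I$ only those with
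$\ell\in S\cap Q_n$ remain. The set $S$ consists of at most $24$ residue
classes modulo $m$, and each has $q^3$ points in $Q_n$.
\end{IEEEproof}

Let $B_n(\alpha)$ be the basis change, whose column $k$ holds the
coordinates of $T_k$ with respect to $\widetilde b_n$. Let $P_n$ be the
permutation matrix that moves position $(u,v)\in Q_q\times Q_m$ to
position $u+qv\in Q_n$. For $q=2$, the following is the main result of
\cite{SHU}.

\begin{theorem}
\label{thm:ct}
For all $n=qm$ and $\alpha\in\RR^3$,
\begin{equation}
\label{eq:ct}
\begin{split}
  \DCT_n(\alpha)={}&P_n\cdot
  \bigoplus_{u\in Q_q}\DCT_m\Big(\frac{\alpha+u}{q}\Big)\\
  &\cdot\big(\DCT_q(\alpha)\otimes\mathbf 1_{m^3}\big)\cdot B_n(\alpha),
\end{split}
\end{equation}
and $B_n(\alpha)$ has at most $24q^3$ nonzero entries per column. If $n$
is a power of two, recursive use of \eqref{eq:ct} with $q=2$ costs at
most $400\,n^3\log_2n$.
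\end{theorem}

\begin{IEEEproof}
The bound on $B_n(\alpha)$ is Lemma~\ref{lem:sparse}. Since $I$ vanishes
at the nodes,
\[
  T_k(\theta_j)=\sum_{c,a}T_a(\theta_j)\,T_{mc}(\theta_j)\,
  B_n(\alpha)_{(c,a),k}.
\]
Write $j=u+qv$ with $u\in Q_q$, $v\in Q_m$, and put
$\beta_u:=(\alpha+u)/q$. Then $\theta_j=(\beta_u+v)/m$, so by
\eqref{eq:scale}
\begin{align*}
  T_a(\theta_j)&=\DCT_m(\beta_u)_{v,a},\\
  T_{mc}(\theta_j)&=T_c(\beta_u)=\DCT_q(\alpha)_{u,c}.
\end{align*}
The product of these two numbers is the entry $((u,v),(c,a))$ of the
product of the two middle factors of \eqref{eq:ct}. This proves
\eqref{eq:ct}.

For $q=2$ the last two factors have at most $8n^3$ and $192n^3$ nonzero
entries. The cost $C(n)$ of the recursion, maximized over $\alpha$, thus
satisfies $C(n)\le8\,C(n/2)+400n^3$ and $C(1)=0$. Induction gives
$C(n)\le400\,n^3\log_2n$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
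\section{Application to inversion and other lattices}
\label{sec:inv}

In \cite[Lemma~5]{SHU} the space $M$ is decomposed into one-dimensional
spaces, one for each point $\xi_j:=(x,y,z)(\theta_j)\in\CC^3$. This
requires a condition on $\alpha$ which is not stated there. Put
$\zeta_\nu(\theta):=(\varepsilon_\nu,\theta)$. The map
$\zeta=(\zeta_1,\dots,\zeta_4)$ identifies $\RR^3/\ZZ^3$ with the group
of quadruples of unit complex numbers with product $1$. Since
$e_\nu=\varepsilon_1+\dots+\varepsilon_\nu$, we have
\begin{equation}
\label{eq:vieta}
  \prod_{\nu=1}^4(X-\zeta_\nu)=X^4-4xX^3+6yX^2-4zX+1.
\end{equation}
Call $\alpha$ \emph{regular} if the four numbers $\zeta_\nu(\alpha)$ are
distinct. For $\alpha=(\frac18,0,\frac38)$ they are the roots of
$X^4+1$. So this parameter is regular, and for it
$I=\langle T_{ne_1},T_{ne_2},T_{ne_3}\rangle$.

\begin{proposition}
\label{prop:inv}
If $\alpha$ is regular, the $n^3$ points $\xi_j$ are distinct, $I$ is
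the ideal of all polynomials vanishing at them, and $\DCT_n(\alpha)$ has
an inverse of cost $O(n^3\log n)$. If $\alpha$ is not regular and
$n\ge2$, then $\DCT_n(\alpha)$ is singular.
\end{proposition}

\begin{IEEEproof}
Under $\zeta$ the nodes correspond bijectively to the quadruples $\eta$
with product $1$ and $\eta_\nu^n=\zeta_\nu(\alpha)$ for all $\nu$. By
\eqref{eq:vieta}, two nodes give the same point $\xi_j$ exactly if their
quadruples differ by a permutation.

Let $\alpha$ be regular. Taking $n$th powers shows that such a
permutation is trivial, so the $\xi_j$ are distinct. Polynomials take
arbitrary values at distinct points, so evaluation $M\to\CC^{n^3}$ is
onto. As $\dim M=n^3$, it is bijective. This identifies $I$ and shows
that $\DCT_n(\alpha)$, the matrix of this map in the basis $b_n$, is
invertible. By \eqref{eq:A}, $A_n(\alpha)$ is block diagonal when the
indices are grouped into the orbits of $W$ on $(\ZZ/n\ZZ)^3$. The blocks
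have size at most $24$, and so do those of its inverse. Hence
$\DCT_n(\alpha)^{-1}=n^{-3}A_n(\alpha)^{-1}\overline{F_n}$ costs
$O(n^3\log n)$.

Now let $\zeta_\mu(\alpha)=\zeta_\nu(\alpha)$ with $\mu\neq\nu$, and let
$n\ge2$. Any three of the four $n$th roots in $\eta$ can be chosen
freely, so some node has $\eta_\mu\ne\eta_\nu$. Exchanging these entries
gives a second node with the same point $\xi_j$. By
Remark~\ref{rem:poly} the matrix has two equal rows.
\end{IEEEproof}

Finally, section~\ref{sec:fft} used little about $S_4$. Let $W$ be any
finite group of integer $D\times D$ matrices. Suppose there is a linear
form $h$ with positive coefficients such that each orbit in $\ZZ^D$
meets $\NN^D$ in exactly one point, which is its unique highest point.
This holds for every Weyl group in the coordinates given by the
fundamental weights, with $h$ the sum of the positive coroots. Indeed,
each orbit contains exactly one dominant weight, and that weight exceeds
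every other point of the orbit by a sum of positive roots
\cite[\S13.2]{Hum}. The proofs of \eqref{eq:fft} and \eqref{eq:ct} then
apply unchanged, with at most $|W|$ and $|W|q^D$ nonzero entries per
column of $A_n(\alpha)$ and $B_n(\alpha)$, respectively. For each fixed
Weyl group, the corresponding cosine transform therefore costs
$O(n^D\log n)$.

\end{document}
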